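# A $(1-(1-1/\ell)^\ell)$-Approximation for Max-ℓSAT under Any Matroid Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Max-SAT-MC, the input is a weighted CNF formula and a matroid on its variables. The goal is to satisfy clauses of maximum total weight while the set of true variables is independent. Max-ℓSAT-MC is the special case of clauses with at most $\ell$ literals. For uniform matroids, that is, for a cardinality constraint, Bläser, Heynen, and Manthey obtained the approximation ratio $1-(1-\frac1\ell)^\ell-\varepsilon$. We obtain the ratio $1-(1-\frac1\ell)^\ell$ for every $\ell\ge2$ and every matroid given by an independence oracle. The algorithm is randomized, and its running time is polynomial even if $\ell$ is unbounded. This yields the optimal ratio $1-1/e$ for Max-SAT-MC. For fixed $\ell$, the algorithm can be made deterministic, and its ratio is optimal under the Unique Games Conjecture. Since the usual linear program is too weak for these ratios, we use a stronger one and round it by a random walk on the independent sets.

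*Key words:* approximation algorithms, randomized algorithms, satisfiability, matroid constraints

## 1 Introduction

Consider $m$ clauses over Boolean variables $b_1,\dots,b_n$, where clause $c$ has a non-negative integer weight $w_c$. We identify an assignment with the set $S\subseteq[n]$ of its true variables. Its value is the total weight of the clauses that it satisfies. Max-SAT asks for an assignment of maximum value, and Max-ℓSAT is the case of clauses with at most $\ell$ literals. Adding a *cardinality constraint* $|S|\le k$ gives the problems Max-SAT-CC and Max-ℓSAT-CC.

This paper treats the more general *matroid constraint*: $S$ must be independent in a matroid on $[n]$, which is given by an independence oracle. We call the resulting problems Max-SAT-MC and Max-ℓSAT-MC. For example, each of many disjoint groups of variables may have its own bound, or the true variables may have to form a forest in a graph.

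We write $\mathrm{OPT}$ for the optimum value and $W$ for the total weight of all clauses. An algorithm has approximation ratio $\alpha$ if it finds a feasible assignment of value at least $\alpha\cdot\mathrm{OPT}$. A randomized algorithm has to do so with high probability. For $\ell\ge2$, let
$$\beta_\ell=(1-1/\ell)^\ell\qquad\text{and}\qquad\alpha_\ell=1-\beta_\ell .$$
The sequence $\beta_\ell$ increases from $1/4$ to $1/e$.

### 1.1 Known and Related Results

Without a constraint, independent rounding of a linear program has ratio $\alpha_\ell$, as shown by Goemans and Williamson [10]. For Max-SAT-CC, Sviridenko [18] achieved $1-1/e$, which cannot be improved unless $\mathsf P=\mathsf{NP}$ [7]. Bläser, Heynen, and Manthey [2] achieved $\alpha_\ell-\varepsilon$ for Max-ℓSAT-CC. They round independently and then repair the small violation of the constraint. For $\ell=2$ and a cardinality constraint, semidefinite programming does better and gives about $0.92$ [17].

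If all literals are positive, Max-SAT-MC is a coverage problem. Pipage rounding then gives the ratio $\alpha_\ell$. This is due to Ageev and Sviridenko [1] and, for general matroids, to Calinescu, Chekuri, Pál, and Vondrák [4]. Pipage rounding and swap rounding [6] make the variables negatively correlated, which is good for a clause $b_1\vee b_2$ but bad for $b_1\vee\overline b_2$. Indeed, with negative literals the objective is in general neither monotone nor submodular.

Inamdar et al. [12] studied Max-SAT-MC with arbitrary literals. They reduce it to the coverage problem in time exponential in the rank of the matroid, and they obtain a parameterized approximation scheme for bounded clause length. A recent preprint [19] gives a parameterized $(1-1/e-\varepsilon)$-approximation for a cardinality constraint combined with a matchoid constraint. We know of no earlier polynomial-time algorithm with ratio $1-1/e$ for Max-SAT-MC, or with ratio $\alpha_\ell$ for Max-ℓSAT-MC for any $\ell\geq 2$.

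### 1.2 New Results

We extend the theorem of Bläser, Heynen, and Manthey from uniform matroids to all matroids, and we remove the loss of $\varepsilon$. Our main result is a randomized $\alpha_\ell$-approximation algorithm for Max-ℓSAT-MC whose running time is polynomial also in $\ell$ (Theorem 7). In particular, Sviridenko's optimal ratio $1-1/e$ extends to all matroids. For fixed $\ell$, we derandomize the algorithm (Theorem 8).

For a plain cardinality constraint, the ratio improves on that of [2] only by the term $\varepsilon$. The gain lies in the class of constraints. For this class no larger ratio is possible under the Unique Games Conjecture, and we include a short proof of that as well (Theorem 9).

The linear program of [2, 10], intersected with the matroid polytope, cannot give these results. Group the variables into pairs $\{b,b'\}$ and allow one true variable per pair. Spread weight $1$ evenly over the clauses $b\vee\overline{b'}$ and $\overline b\vee b'$. Spread another weight $1$ evenly over all positive 2-clauses on variables from different pairs. The all-$\frac12$ vector has value $2$. If a fraction $t$ of the variables is true, the value is $(1-t)+(2t-t^2)+o(1)\le\frac54+o(1)$. So the integrality gap tends to $5/8<1-1/e$.

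Our relaxation requires instead that at *every* independent set there are single-element exchanges that drift towards the fractional solution and do limited harm to each clause. We follow these exchanges in a random walk. If the walk gets stuck, we have found a violated inequality. Otherwise, we take a set visited by the walk and discard some of its elements at random.

Several ingredients are known. They are Brualdi's exchange lemma [3], the round-or-cut use of the ellipsoid method [5], non-linear rounding functions [10], and partial enumeration to remove an $\varepsilon$, as in [4, 8]. Random swap processes have been used for submodular objectives in [6, 9, 14]. What is new is the relaxation and the analysis of clauses that contain both signs.

## 2 Randomized Rounding with Matroid Constraint

We may assume that no clause is empty or contains a variable twice. Let $P_c$ and $N_c$ be the sets of variables that occur positively and negatively in $c$.

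The relaxation has variables $y_i$ for $i\in[n]$, $z_c$ for every clause $c$, and $q_{c,i}$ for $i\in P_c$, all in $[0,1]$. An independent set $O$ corresponds to the 0/1 point in which $y_i$ indicates $i\in O$, $z_c$ indicates that $O$ satisfies $c$, and $q_{c,i}$ indicates $N_c\cup\{i\}\subseteq O$. With $X_c=\sum_{j\in N_c}(1-y_j)$, we require
$$z_c\le X_c+\sum_{i\in P_c}q_{c,i},\qquad y_i-X_c\le q_{c,i}\le y_i,\qquad q_{c,i}\le y_j\quad(i\in P_c,\ j\in N_c).\tag{1}$$

A *move* at an independent set $S$ inserts one element, deletes one element, or does both (a *swap*), such that the result is independent. *Rates* at $S$ are numbers $r_\sigma\ge0$, one for each move $\sigma$, with the following properties:

- **(R1)** The moves that insert $i\notin S$ have total rate $y_i$. The moves that delete $i\in S$ have total rate $1-y_i$.
- **(R2)** For $i\in P_c$, the swaps that insert $i$ and delete an element of $N_c$ have total rate at most $y_i-q_{c,i}$.
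- **(R3)** If $N_c=\{j\}$ and $i\in P_c$, then the swap that inserts $j$ and deletes $i$, if it is a move, has rate at most $y_j-q_{c,i}$.

Let $K$ be the polytope of all points that satisfy (1) and have rates at every independent set.

**Lemma 1** *The point corresponding to any independent set lies in $K$. Given a point satisfying (1) and an independent set $S$, one can compute in polynomial time either rates at $S$ or a violated inequality that is valid for $K$. These inequalities have encoding length polynomial in $n$ and $m$.*

PROOF. Let $O$ be independent. It clearly satisfies (1). Fix an independent set $S$, and let $O'$ consist of the $i\in O\setminus S$ for which $S+i$ is dependent.

For $A\subseteq O'$, let $A^*$ be the set of elements of $S\setminus O$ that lie in the circuit of $S+i$ for some $i\in A$. The independent set $A\cup(S\cap O)$ is spanned by $A^*\cup(S\cap O)$, so $|A^*|\ge|A|$. By Hall's theorem, the elements of $O'$ can be swapped against distinct elements of $S\setminus O$.

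Give rate $1$ to these swaps, and to the insertion or deletion of each remaining element of $S\triangle O$. Then (R1) holds. If $q_{c,i}=0$, then (R2) and (R3) follow from (R1). If $q_{c,i}=1$, they hold because no element of $O$ is deleted.

The conditions on the rates form a linear system of polynomial size. Its matrix has entries $0,\pm1$, and its right-hand side is affine in $(y,q)$. If the system is infeasible, a basic Farkas certificate gives the required inequality. □

Fix a point satisfying (1), together with the rates of Lemma 1 wherever they exist. For a function $\varphi$ on sets, let
$$L\varphi(S)=\sum_\sigma r_\sigma\cdot\big(\varphi(\sigma(S))-\varphi(S)\big).$$
Call $\varphi$ *local* if it has values in $[0,1]$ and depends only on the variables of one clause. A distribution on independent sets that have rates is *$\eta$-stationary* if $|\mathbb E[L\varphi]|\le\eta$ for all local $\varphi$.

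Let $s_i$ be the indicator of $i\in S$. By (R1), $Ls_i=y_i-s_i$. Hence $|\mathbb E[s_i]-y_i|\le\eta$ for every variable that occurs in a clause.

**Lemma 2** *Let $Q$ be a set of variables of one clause. Let $\varphi_i:[0,1]\to[0,1]$, $i\in Q$, be affine functions that are all non-increasing or all non-decreasing. Under an $\eta$-stationary distribution,*
$$\mathbb E\Big[\prod_{i\in Q}\varphi_i(s_i)\Big]\le\prod_{i\in Q}\varphi_i(y_i)+|Q|\eta .$$

PROOF. Let $\Phi_Q=\prod_{i\in Q}\varphi_i(s_i)$. A swap that changes two factors changes them in opposite directions, so its second-order term is non-positive. Thus $L\Phi_Q\le\sum_{i\in Q}\big(\varphi_i(y_i)\Phi_{Q-i}-\Phi_Q\big)$. Taking expectations gives
$$|Q|\cdot\mathbb E[\Phi_Q]\le\sum_{i\in Q}\varphi_i(y_i)\mathbb E[\Phi_{Q-i}]+\eta,$$
and the lemma follows by induction on $|Q|$. □

The next theorem turns any bound for stationary distributions into an algorithm.

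**Theorem 3** *Let $\alpha,\varepsilon,\eta\in(0,1)$. Let $F$ be a polynomial-time computable function from independent sets to $[0,W]$. Suppose that*
$$\mathbb E[F(S)]\ge\alpha\sum_cw_cz_c-\varepsilon W$$
*for every point satisfying (1) and every distribution that is $\eta$-stationary for it. Then an independent set $S$ with $F(S)\ge\alpha\cdot\mathrm{OPT}-3\varepsilon W$ can be found with high probability, in time polynomial in the input size, $1/\varepsilon$, and $1/\eta$.*

---
**Algorithm 1** Round or Cut

**Input:** a point $(y,q,z)$ satisfying (1)

1. Set $S_0=\emptyset$ and $T=\lceil2n/\eta\rceil$.
2. For $t=0,\dots,T-1$:
   - If $F(S_t)\ge\alpha\sum_cw_cz_c-2\varepsilon W$, return $S_t$.
   - If there are no rates at $S_t$, return the inequality of Lemma 1.
   - Obtain $S_{t+1}$ by applying move $\sigma$ with probability $r_\sigma/n$. With the remaining probability, let $S_{t+1}=S_t$.
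3. Report failure.
---

PROOF. By (R1), the total rate is at most $n$, so Algorithm 1 is well defined. We first show that it succeeds with probability at least $\varepsilon/2$.

Consider the walk without the test on $F$. Let $\tau$ be the first time at which it has no rates, or $\tau=T$ if this does not happen before time $T$. If $\Pr[\tau<T]\ge1/2$, we are done. Otherwise $\mathbb E[\tau]\ge T/2$, and we define the distribution
$$\mu(S)=\sum_{t}\Pr[S_t=S,\ t<\tau]\,\big/\,\mathbb E[\tau].$$
Telescoping gives $\mathbb E[\varphi(S_\tau)]-\varphi(S_0)=\mathbb E[\tau]\cdot\mathbb E_\mu[L\varphi]/n$. So $\mu$ is $\eta$-stationary.

By the assumption and $0\le F\le W$, the sets that pass the test on $F$ have $\mu$-measure at least $\varepsilon$. The expected number of visits to such sets before time $\tau$ is therefore at least $\varepsilon T/2$. There are at most $T$ visits, so one occurs with probability at least $\varepsilon/2$. Repetition makes the failure probability exponentially small.

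Now run the ellipsoid method [11, Chapter 6] on $K\cap\{\sum_cw_cz_c\ge v\}$ for every multiple $v$ of $\varepsilon W$ in $[0,W]$. After polynomially many separation queries, this method has either met a point that the oracle does not separate or proved the polytope empty. We check the explicit constraints directly and pass all other queries to Algorithm 1. We stop the run as soon as Algorithm 1 returns a set.

For the largest $v\le\mathrm{OPT}$, the polytope is non-empty by Lemma 1. This run must therefore return a set, and that set has $F(S)\ge\alpha v-2\varepsilon W\ge\alpha\cdot\mathrm{OPT}-3\varepsilon W$. □

## 3 An Approximation Algorithm for Max-ℓSAT-MC

Write $\alpha=\alpha_\ell$ and $\beta=\beta_\ell$. For $\ell=2$, let $p(t)=t$. For $\ell\ge3$, let
$$p(t)=\begin{cases}t&\text{if }0\le t\le1/\ell,\\[2pt]1-\beta\Big(\dfrac{\ell-1}{\ell-2+t}\Big)^{\ell-1}&\text{if }1/\ell\le t\le1.\end{cases}$$
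Let $\kappa(t)=p(t)/t$ and $\kappa(0)=1$.

To *thin* a set $S$ means to keep each $i\in S$ independently with probability $\kappa(y_i)$. The result is still independent. Thinning helps negative literals, and $p$ is chosen so that positive clauses retain the ratio $\alpha$. We will apply Theorem 3 with $F(S)$ equal to the expected value of the thinned set. This function depends on the current point $y$, which does not affect the proof of Theorem 3: each returned set is thinned with the $y$ for which it was found.

**Lemma 4** *The function $p$ has the following properties.*

*(a) It is increasing and concave, and $1-\exp(-t)\le p(t)\le t$. For $t\le t'$, we have $\kappa(t)\ge\kappa(t')\ge(1-t'+t)\kappa(t)$.*

*(b) If $z\in[0,1]$ and at most $\ell$ numbers $t_i\in[0,1]$ have sum at least $z$, then $\prod_i(1-p(t_i))\le1-\alpha z$.*

*(c) Let $\delta_3=0.11$, $\delta_4=0.19$, and $\delta_\ell=0.25$ for $\ell\ge5$. For $\ell\ge3$ and $y\in[0,1]$, we have $(1+\delta_\ell)p(y)\le1-p(1-y)$.*

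PROOF. For $\ell=2$, part (a) is trivial and (b) follows from the AM-GM inequality. Let $\ell\ge3$ and $h=-\ln(1-p)$. Then $h(0)=0$ and
$$h'(t)=\min\Big\{\frac1{1-t},\ \frac{\ell-1}{\ell-2+t}\Big\}\ge1.\tag{2}$$

(a) Both pieces of $p$ are concave, and they meet with slope $1$. So $p$ is concave, $p(t)\le t$, and $\kappa$ is non-increasing. By (2), $h(t)\ge t$ and $p'\ge1-p\ge1-t$. Hence $(\ln\kappa)'=p'/p-1/t\ge-1$, which gives the last claim.

(b) Pad with zeros to $\ell$ numbers, and assume first that $\sum_it_i=1$. The function $h$ is convex below $1/\ell$ and concave above it. If two numbers exceed $1/\ell$, lower the smaller one to $1/\ell$ and raise the other accordingly. This does not increase $\sum_ih(t_i)$. We may thus assume $t_1\ge1/\ell\ge t_2,\dots,t_\ell$. By convexity, the product is at most
$$(1-p(t_1))\Big(1-\frac{1-t_1}{\ell-1}\Big)^{\ell-1}=\beta .$$
For such $t_i$, the function $z\mapsto\prod_i(1-p(zt_i))$ is convex, being a product of non-negative, non-increasing, convex functions. So it is at most $1-\alpha z$. Together with monotonicity, this proves (b).

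(c) By (2), $p$ decreases pointwise as $\ell$ grows, so it suffices to treat $\ell=3,4,5$. The function $H(y)=(1+\delta_\ell)p(y)+p(1-y)$ is concave. Hence $H(y)\le H(y_0)+|H'(y_0)|$ for any $y_0$. The following values finish the proof; those of $p$ are rounded.

| $\ell$ | $y_0$ | $p(y_0)$ | $p(1-y_0)$ | $H(y_0)$ | $\lvert H'(y_0)\rvert$ |
|---|---|---|---|---|---|
| 3 | 0.526 | 0.491048 | 0.454504 | $<0.9996$ | $<0.0003$ |
| 4 | 0.554 | 0.487202 | 0.416233 | $<0.9961$ | $<0.001$ |
| 5 | 0.578 | 0.488167 | 0.388256 | $<0.9985$ | $<0.0003$ |

□

For the next two lemmas, fix a point satisfying (1), an $\eta$-stationary distribution, and a clause $c$. We drop the index $c$. The symbol $\lesssim$ means "at most, up to an additive $O(\ell^2\eta)$", where the constant is absolute.

Suppose that $N\ne\emptyset$ and $X\le1$. For $i\in P$ and $Q\subseteq P$, define
$$a_i=1-q_i,\qquad\lambda_i=1-y_i+q_i,\qquad\xi_i=1-\lambda_is_i,$$
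$$Y=\prod_{j\in N}y_j,\qquad B=\prod_{j\in N}s_j,\qquad V(Q)=\mathbb E\Big[B\prod_{i\in Q}\xi_i\Big].$$
By (1), $1-X\le\lambda_i\le1$. If $N=\{j\}$, we also write $y=y_j$ and $x=X=1-y$. In the next lemma and its proof, unmarked sums and products range over $i\in Q$.

**Lemma 5** *Let $Q\subseteq P$.*

*(a) We have $V(Q)\lesssim Y\big(X+(1-X)\prod(1-q_i)\big)$.*

*(b) If $|N|=1$ and $y>0$, then*
$$V(Q)\lesssim\frac{y}{1+x}\Big(\prod(1-q_i)+x\prod(1-q_i^2/y)\Big).$$

*(c) If $|N|=1$ and $y>0$, then*
$$V(\{i\})\lesssim y(1-q_i)+\frac{xq_i(y-q_i)}{1+x+q_i}.$$
*If moreover $\frac14\le y\le\frac23$ and $|Q|\le2$, then $V(Q)\lesssim1.11\,y\prod(1-q_i)$.*

PROOF. For a function $U$ on the subsets of $P$, let
$$\Lambda U(Q)=\Big(X+\sum\lambda_i\Big)U(Q)-\sum\lambda_ia_iU(Q-i).$$
For $Q\ne\emptyset$, the coefficient of $U(Q)$ is at least $1$ and at least $\sum\lambda_ia_i$. Induction on $|Q|$ therefore gives the following *comparison principle*. If $V(\emptyset)\le U(\emptyset)+\theta$ and $\Lambda V\le\Lambda U+\theta$ on non-empty sets, then $V(Q)\le U(Q)+(|Q|+1)\theta$. We will use it with $\theta=O(\ell\eta)$. By Lemma 2, $V(\emptyset)\le Y+\ell\eta$.

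Let $\Phi_Q=B\prod\xi_i$, and consider a set with $B=1$. The moves that delete an element of $N$ have total rate $X$ and take $\Phi_Q$ to $0$. All other moves preserve $B=1$. They insert an absent $i\in Q$ at rate at least $q_i$ by (R2), and they delete a present $i\in Q$ at rate $1-y_i$. In both cases, their contribution to $L\xi_i$ is at most $\lambda_i(a_i-\xi_i)$. Second-order terms are non-positive, as in Lemma 2. Hence
$$L\Phi_Q\le-X\Phi_Q+\sum\lambda_i(a_i\Phi_{Q-i}-\Phi_Q)\qquad\text{if }B=1.$$
The right-hand side vanishes if $B=0$. Since $\mathbb E[L\Phi_Q]\ge-\eta$, we obtain
$$\Lambda V(Q)\le\mathbb E[(1-B)\,L\Phi_Q]+\eta.\tag{3}$$

(a) If $B=0$, then $L\Phi_Q\le LB$. If $B=1$, then $LB=-X$. So (3) gives
$$\Lambda V(Q)\le\mathbb E[LB]+X\,\mathbb E[B]+\eta\le XY+O(\ell\eta).$$
The claimed bound $U$ has $U(\emptyset)=Y$ and
$$\Lambda U(Q)=XY\Big(X+\sum\lambda_iq_i+(1-X)\prod a_i\Big)\ge XY,$$
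because $\lambda_i\ge1-X$ and $\sum q_i+\prod a_i\ge1$. The comparison principle proves (a).

(b) Let $u_i=q_i/y\in[0,1]$ and $d_i=q_i(1-u_i)$. Consider a set $S$ with $j\notin S$. The moves that insert $j$ have total rate $y$, and each deletes at most one element. Let $\rho_i$ be the fraction of this rate that deletes $i$. By (R3), $\rho_i\le1-u_i$. With $R=Q\cap S$,
$$\frac{L\Phi_Q}{y}=\prod_{i\in R}(1-\lambda_i)+\sum_{i\in R}\rho_i\lambda_i\prod_{k\in R-i}(1-\lambda_k)\le\prod_{i\in R}(1-\lambda_i+\rho_i\lambda_i)\le\prod_{i\in R}(1-u_i\lambda_i).$$
Thus (3) yields
$$\Lambda V(Q)\le y\cdot\mathbb E\Big[(1-s_j)\prod(1-u_i\lambda_is_i)\Big]+\eta.\tag{4}$$
We also have
$$1-u_i\lambda_iy_i\le a_i+\lambda_id_i\qquad\text{and}\qquad\lambda_iy_i\ge q_i,\tag{5}$$
since the differences of the two sides are $u_i(1-\lambda_i)(\lambda_i-y)\ge0$ and $(1-y_i)(y_i-q_i)\ge0$. Lemma 2, (4), and (5) give
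$$\Lambda V(Q)\le xy\prod(a_i+\lambda_id_i)+O(\ell\eta).$$

The claimed bound is $U(Q)=\frac y{1+x}\big(\prod a_i+x\prod(a_i+d_i)\big)$. It has $U(\emptyset)=y$ and
$$\Lambda U(Q)=\frac{xy}{1+x}\Big(\prod a_i+x\prod(a_i+d_i)+\sum_{i\in Q}\lambda_id_i\prod_{k\in Q-i}(a_k+d_k)\Big).$$
By telescoping, the last sum is at least $\prod(a_i+\lambda_id_i)-\prod a_i$. Hence $\Lambda U(Q)\ge xy\prod(a_i+\lambda_id_i)$, and (b) follows.

(c) Let $D(Q)=V(Q)-y\prod a_i$. Then $|D(\emptyset)|\le\eta$ and $\Lambda V(Q)=xy\prod a_i+\Lambda D(Q)$. We split the expectation in (4) according to the two terms of $1-s_j$. The first part is at most $\prod(1-u_i\lambda_iy_i)+O(\ell\eta)$ by Lemma 2. For the second part, we expand $1-u_i\lambda_is_i=(1-u_i)+u_i\xi_i$ and get
$$\mathbb E\Big[s_j\prod(1-u_i\lambda_is_i)\Big]=y\prod(1-u_iq_i)+\sum_{R\subseteq Q}D(R)\prod_{i\in R}u_i\prod_{i\in Q\setminus R}(1-u_i).$$
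By (5), $\prod(1-u_i\lambda_iy_i)-y\prod(1-u_iq_i)\le x\prod(a_i+\lambda_id_i)$. Therefore
$$\Lambda D(Q)+y\sum_{\emptyset\ne R\subseteq Q}D(R)\prod_{i\in R}u_i\prod_{i\in Q\setminus R}(1-u_i)\lesssim xy\Big(\prod(a_i+\lambda_id_i)-\prod a_i\Big).\tag{6}$$
For $Q=\{i\}$, this reads $(x+\lambda_i+q_i)D(\{i\})\lesssim xy\lambda_id_i$. Hence $D(\{i\})\lesssim xyd_i/(1+x+q_i)$, which is the first claim.

Now let $\frac14\le y\le\frac23$. Then $a_i\ge x\ge\frac13$, so all denominators below are bounded away from $0$. Put
$$C(Q)=\frac{D(Q)}{y\prod a_i},\qquad g_i=\frac{d_i}{a_i},\qquad\gamma_i=\frac{xg_i}{1+x+q_i}.$$
We have just shown $C(\{i\})\lesssim\gamma_i$. To bound $\gamma_i$, let $f=y-q_i$ and $o=\sqrt{xq_i}$. Since $x+q_i+f=1$,
$$\gamma_i=\frac{xq_if}{(q_i+f)(x+f)(2x+2q_i+f)}\le\frac{o^2f}{(o+f)^2(4o+f)}\le\frac1{9+6\sqrt3}<0.0516.$$
The last step uses the identity
$$(o+f)^2(4o+f)-(9+6\sqrt3)o^2f=\big(f-(\sqrt3-1)o\big)^2\big(f+(4+2\sqrt3)o\big).$$

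It remains to treat $Q=\{1,2\}$. Let $\Delta=x+\lambda_1+\lambda_2+yu_1u_2$. Dividing (6) by $ya_1a_2$ gives
$$\Delta\,C(Q)\lesssim\sum_{(i,k)}\Big[\Big(\lambda_k-\frac{q_i(1-u_k)}{a_k}\Big)C(\{i\})+x\lambda_ig_i\Big]+x\lambda_1\lambda_2g_1g_2,$$
where $(i,k)$ ranges over $(1,2)$ and $(2,1)$. The coefficient of $C(\{i\})$ is non-negative, since $\lambda_k\ge y\ge q_i$ and $1-u_k\le a_k$. Also, $x\lambda_ig_i\le(x+\lambda_i+q_i)\gamma_i$. So the square bracket is at most
$$\Big(x+\lambda_1+\lambda_2+q_i-\frac{q_i(1-u_k)}{a_k}\Big)\gamma_i=(\Delta-q_ig_k)\gamma_i,$$
up to the error term. With $\nu_i=q_i/(1+x+q_i)$, we conclude that
$$C(Q)\lesssim\gamma_1+\gamma_2+\frac{xg_1g_2}{\Delta}(\lambda_1\lambda_2-\nu_1-\nu_2).$$
Now use the three relations
$$\lambda_1\lambda_2-\nu_1-\nu_2\le\lambda_1\lambda_2(1-\nu_1)(1-\nu_2),\qquad\frac{\lambda_1\lambda_2}\Delta\le\frac1{2+x},\qquad g_i(1-\nu_i)=\frac{1+x}x\gamma_i .$$
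As $x\ge\frac13$, they give
$$C(Q)\lesssim\gamma_1+\gamma_2+\frac{(1+x)^2}{x(2+x)}\gamma_1\gamma_2\le2\cdot0.0516+\frac{16}7\cdot0.0516^2<0.11.\qquad\square$$

**Lemma 6** *Draw $S$ from an $\eta$-stationary distribution and thin it. The probability $\pi$ that the result violates $c$ satisfies $\pi\lesssim1-\alpha z_c$.*

PROOF. If $N=\emptyset$, then $q_i=y_i$ by (1). Lemmas 2 and 4(b) give $\pi\lesssim\prod_{i\in P}(1-p(y_i))\le1-\alpha z$. If $z\le X$, they give $\pi\lesssim Y\le\prod_{j\in N}(1-p(1-y_j))\le1-\alpha z$.

So assume $N\ne\emptyset$ and $X<z$. Then $P\ne\emptyset$. By (1), we can choose $t_i\in[0,q_i]$ with $\sum_{i\in P}t_i=z-X$. Let $A=\prod_{i\in P}(1-p(t_i))$.

By Lemma 4(a), $\kappa(y_i)\ge\kappa(q_i)\lambda_i$, and hence $1-\kappa(y_i)s_i\le1-\kappa(q_i)+\kappa(q_i)\xi_i$. Let $Q$ contain each $i\in P$ independently with probability $\kappa(q_i)$. Then
$$\pi\le\prod_{j\in N}\kappa(y_j)\cdot\mathbb E_Q[V(Q)].\tag{7}$$
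For any numbers $v_i$, averaging over $Q$ turns $\prod_{i\in Q}(1-q_iv_i)$ into $\prod_{i\in P}(1-p(q_i)v_i)$.

*Case 1: $|N|\ge2$.* Let $v=1-X$, so that $\sum_it_i=v-(1-z)$. Lemma 5(a) and (7) give
$$\pi\lesssim(1-v+vA)\prod_{j\in N}p(y_j).$$
We show that this is at most $\beta+\alpha(1-z)=1-\alpha z$. Note that $\prod_{j\in N} p(y_j)\le p(1)=\alpha$.

If $\ell=3$, then $|N|=2$ and $|P|=1$. Thus $A\le1-p(v)+(1-z)$, and by concavity of $p$ it suffices to show
$$G(v):=p\Big(\frac{1+v}2\Big)^2\big(1-vp(v)\big)\le\frac8{27}.$$
The function $vp(v)$ is convex, since its second derivative for $v>\frac13$ is $p'(v)\big(2-\frac{3v}{1+v}\big)>0$. So $\ln G$ is concave. At $v=0.38$, we have $G<0.2932$ and $|(\ln G)'|<0.002$. Hence $G<0.294<8/27$ on $[0,1]$.

If $\ell\ge4$, we use $A\le\exp(-\sum_it_i)\le\frac1{1+v}+(1-z)$. It suffices to show that $\big(1-\frac{v^2}{1+v}\big)\prod_{j\in N}p(y_j)\le\beta$. Since $p'(1)=\beta$, we have $p(1-t)\le\alpha-\beta t\le\alpha\exp(-t\beta/\alpha)$. So $\prod_{j\in N}p(y_j)\le\alpha^2\exp(-X\beta/\alpha)$, and this bound is largest for $\ell=4$. With $\rho=\beta_4/\alpha_4=81/175$, the expression in question is at most
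$$\alpha_4^2\exp\Big(-\rho+\rho v-\frac{v^2}{1+v}\Big)\le\alpha_4^2\exp\Big(-\rho+\big(1-\sqrt{1-\rho}\big)^2\Big)<0.3160<\beta_4\le\beta .$$

*Case 2: $|N|=1$.* If $y\le\frac14$, then $\pi\lesssim y\le\beta\le1-\alpha z$. So let $y>\frac14$.

For $\ell=2$, let $P=\{i\}$ and $\zeta=x+q_i\in[z,1]$. Then $y-q_i=1-\zeta$ and $y(1-q_i)=1-\zeta+xq_i$. Lemma 5(c) gives
$$\pi\lesssim1-\zeta+\frac{2xq_i}{1+\zeta}\le1-\zeta+\frac{\zeta^2}{2(1+\zeta)}\le1-\frac34\zeta\le1-\frac34z .$$

For $\ell\ge3$, it suffices to show
$$\pi\lesssim(1-p(x))\cdot A.\tag{8}$$
Indeed, $x+\sum_it_i=z$, so Lemma 4(b) then applies. If $\ell=3$ and $y\le\frac23$, then Lemma 5(c) and (7) give $\pi\lesssim1.11\,p(y)A$, and (8) follows from Lemma 4(c).

In the remaining cases, we insert Lemma 5(b) into (7). The resulting bound only grows when we lower each $q_i$ to $t_i$. If $y=1$, it is $p(y)A$, and (8) holds. Otherwise, let
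$$g(t)=\frac{t(y-t)}{y(1-t)},\qquad\Gamma=\prod_{i\in P}(1+g(t_i)),\qquad\omega=\frac x{1+x}.$$
From $p(t)\le t$ we get $1-p(t)t/y\le(1-p(t))(1+g(t))$ for $t\in[0,y]$. Therefore
$$\pi\lesssim\big(1+\omega(\Gamma-1)\big)\,p(y)\,A.$$
The function $g$ is concave on $[0,y]$, increasing on $[0,y/2]$, and at most $t$. Moreover, $\sum_it_i\le y$. Hence $\Gamma\le\exp(y)$ and $\Gamma\le\big(1+g(\frac y{\ell-1})\big)^{\ell-1}$.

- Let $\ell\ge5$. Then $\omega(\Gamma-1)\le\frac x{1+x}(\exp(1-x)-1)$, which is a log-concave function of $x$. At $x=0.35$, its value is below $0.2374$, and its logarithmic derivative has absolute value below $0.03$. So it is less than $\delta_\ell=0.25$ everywhere, and Lemma 4(c) gives (8).

- Let $\ell=4$ and $\bar g=g(y/3)=\frac{2y}{9-3y}\le\frac13$. Then $\omega=\frac{2-6\bar g}{4-3\bar g}$. We have $\omega\bar g\le\frac1{20}$, because $120\bar g^2-43\bar g+4$ has negative discriminant. Also, $\omega\bar g^2\le\bar g^2(2-6\bar g)/3\le\frac8{729}$. Thus $\omega(\Gamma-1)\le3\omega\bar g+\frac{10}3\omega\bar g^2<0.19$, and Lemma 4(c) gives (8).

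- Let $\ell=3$ and $y\ge\frac23$. Then $\Gamma\le\big(\frac{3+x}{2+2x}\big)^2$, so $\omega(\Gamma-1)\le\omega(1-2\omega)(5-2\omega)/4\le\frac5{32}$. Since $\kappa(y)\le\kappa(\frac23)=\frac{43}{50}$, we get $\frac{37}{32}p(y)\le y=1-p(x)$. This gives (8). □

By Lemma 6, the assumption of Theorem 3 holds for some $\eta=\Theta(\varepsilon/\ell^2)$. The function $F$ can be evaluated exactly, clause by clause. The method of conditional expectations then turns a set $S$ into a subset of value at least $F(S)$. Algorithm 2 removes the remaining additive error.

---
**Algorithm 2** Approximating Max-ℓSAT-MC

1. For every clause $c^*$ and every literal of $c^*$ that some feasible assignment makes true:
   - Remove all clauses that are heavier than $c^*$.
   - Make the literal true. Contract its variable in the matroid if the literal is positive, and delete it otherwise. Remove satisfied clauses, false literals, and empty clauses.
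   - Apply Theorem 3 to the remaining instance with $\varepsilon=1/(12m)$, and thin the result by conditional expectations.
2. Return the best assignment found, or $\emptyset$ if there is none.
---

**Theorem 7** *There is a randomized algorithm for Max-ℓSAT-MC with approximation ratio $1-(1-\frac1\ell)^\ell$, for every $\ell\ge2$ and every matroid given by an independence oracle. Its running time is bounded by a polynomial in the input size that does not depend on $\ell$. In particular, Max-SAT-MC has a randomized polynomial-time $(1-1/e)$-approximation algorithm.*

PROOF. We may assume $\mathrm{OPT}>0$. Consider the iteration in which $c^*$ is the heaviest clause satisfied by an optimum assignment and the chosen literal is true in that assignment.

Let $w_0\ge w_{c^*}$ be the weight of the clauses that are removed as satisfied. The remaining instance has optimum at least $\mathrm{OPT}-w_0$ and total weight at most $mw_{c^*}$. With high probability, we therefore obtain a value of at least
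$$w_0+\alpha(\mathrm{OPT}-w_0)-w_{c^*}/4\ge\alpha\cdot\mathrm{OPT},$$
since $1-\alpha\ge1/4$.

We may assume $\ell\le\max\{2,n\}$, so $1/\varepsilon$ and $1/\eta$ are polynomial. For Max-SAT-MC, take $\ell=\max\{2,n\}$ and use $\alpha_\ell>1-1/e$. □

## 4 Derandomization

Randomness is used only in Algorithm 1, and the analysis of that algorithm needs only local functions. So it is enough to simulate the walk on a small sample space that has the correct marginals on each clause.

**Theorem 8** *Max-ℓSAT-MC has a deterministic algorithm with approximation ratio $1-(1-\frac1\ell)^\ell$ whose running time is $2^{O(\ell)}$ times a polynomial in the input size.*

PROOF. We maintain explicit distributions $\mu_0,\mu_1,\dots$ on independent sets, where $\mu_0$ is concentrated on $\emptyset$. Given $\mu_t$, compute rates at all sets in its support. If this fails, return the violated inequality.

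Otherwise, compute the distribution $\mu_t'$ after one step of the walk. Choose $\mu_{t+1}$ inside the support of $\mu_t'$ such that the two distributions agree on the variables of every clause. A basic solution of this linear system has support at most $2^\ell m+1$.

Each step multiplies the common denominator of the probabilities by $n$, the denominators of the rates, and one determinant of a 0/1 matrix. So bit lengths grow only additively.

For local $\varphi$, we have $\mathbb E_{\mu_{t+1}}[\varphi]-\mathbb E_{\mu_t}[\varphi]=\mathbb E_{\mu_t}[L\varphi]/n$. The average of $\mu_0,\dots,\mu_{T-1}$ is therefore $\eta$-stationary. By Lemma 6, some set in its support passes the test in Algorithm 1. The rest of the algorithm is unchanged. □

## 5 Optimality of the Ratio

For unbounded clause length, the ratio $1-1/e$ is optimal by Feige's theorem [7]. For fixed $\ell$, we use Khot's Unique Games Conjecture [13]. A proof of the conjecture has been announced [16], but we state it as an assumption.

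An instance of Unique Games is a bipartite graph with a permutation $\pi_{uv}$ of $[R]$ on each edge $uv$. A labeling of the vertices satisfies $uv$ if $\pi_{uv}$ maps the label of $u$ to the label of $v$. The conjecture states that for every $\delta>0$ there is an $R$ for which it is NP-hard to distinguish two cases: some labeling satisfies a $1-\delta$ fraction of the edges, or none satisfies more than a $\delta$ fraction.

The reduction below follows the standard long code pattern, with clauses modeled on Feige's partition systems. Notation in this section is independent of the earlier sections.

**Theorem 9** *Assume the Unique Games Conjecture. For all $\ell\ge2$ and $\varepsilon>0$, it is NP-hard to approximate Max-ℓSAT-MC within $\alpha_\ell+\varepsilon$, even for positive literals and explicitly given transversal matroids.*

PROOF. Let $\Omega=\mathbb Z_\ell^R$ carry the uniform measure, and fix a small rational $\gamma>0$. Let $T$ be the noise operator that resamples each coordinate with probability $\gamma$. By the general hypercontractivity theorem [15, Chapter 10], there is an $r=r(\ell,\gamma)>2$ such that $\|Tf\|_r\le\|f\|_2$ for all $R$ and all $f:\Omega\to\mathbb R$. Let $E_k$ average over coordinate $k$, and let $D_kf=f-E_kf$.

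*Construction.* For every right vertex $v$ and every $\omega\in\Omega$, create $\ell$ variables and one slot, all located at $(v,\omega)$. A variable at $(v,\omega)$ may use the slot at $(v,\omega')$ if $\omega$ and $\omega'$ differ in at most one coordinate. A set of variables is independent if it can be matched to distinct slots.

Clauses are weighted by the following distribution. Pick the left end $u$ of a random edge and a random $\omega\in\Omega$. Then do the following independently for each $a\in\mathbb Z_\ell$:

1. Pick a random neighbor $v$ of $u$.
2. Apply the noise to $\omega+(a,\dots,a)$, and permute the coordinates by $\pi_{uv}$ to get $\omega'$.
3. Pick a random variable at $(v,\omega')$.

The clause is the disjunction of the chosen variables.

*Completeness.* If $v$ has label $k$, take all variables at points $(v,\omega)$ with $\omega_k=0$. The $\ell$ variables at such a point can use the $\ell$ slots on its line in direction $k$, so this set is independent. If the labeling satisfies a $1-\delta$ fraction of the edges, its value is at least $1-\ell\delta-\gamma$.

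*Soundness.* Suppose that no labeling satisfies more than a $\delta$ fraction. Since all literals are positive, it suffices to consider a base $S$. A base uses all slots.

Let $f_v(\omega)$ be the fraction of the variables at $(v,\omega)$ that lie in $S$. Let $\sigma_v(\omega)$ be the location of the variable that uses slot $(v,\omega)$. Let $k_v(\omega)$ be a coordinate outside of which $\omega$ and $\sigma_v(\omega)$ agree, and let $P_v$ be the distribution of $k_v(\omega)$. Then $\mathbb E[f_v]=1/\ell$. For every $\psi:\Omega\to\mathbb R$, Hölder's inequality gives
$$\begin{aligned}\langle f_v-\tfrac1\ell,\psi\rangle&=\tfrac1\ell\,\mathbb E_\omega\big[\psi(\sigma_v(\omega))-\psi(\omega)\big]\\&\le\sum_k\mathbb E\big[\mathbf 1_{k_v=k}\cdot E_k|D_k\psi|\big]\le\sum_kP_v(k)^{1-1/r}\|D_k\psi\|_r .\end{aligned}\tag{9}$$

Let $g_u$ be the average of $f_v$ over the neighbors $v$ of $u$, with coordinates identified through $\pi_{uv}$. Let $I_u(k)=\|D_kTg_u\|_2^2$. The Fourier expansion gives $\sum_kI_u(k)\le\max_dd(1-\gamma)^{2d}\le1/\gamma$.

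Put $J_{uv}=\sum_kI_u(k)P_v(\pi_{uv}(k))$. Label $u$ with $k$ with probability at least $\gamma I_u(k)$, and label $v$ according to $P_v$. Edge $uv$ is then satisfied with probability at least $\gamma J_{uv}$. Hence $\mathbb E[J_{uv}]\le\delta/\gamma$.

Now apply (9) to $\psi=T^2g_u$, for which $\|D_k\psi\|_r\le I_u(k)^{1/2}$. Let $\theta=\frac12-\frac1r>0$. Hölder's inequality with weights $\theta,\frac12,\frac1r$ yields
$$\mathrm{Var}[Tg_u]=\langle g_u-\tfrac1\ell,\psi\rangle\le\mathbb E_v\Big[\sum_kP_v(\pi_{uv}(k))^{1-1/r}I_u(k)^{1/2}\Big]\le\gamma^{-1/r}\,\mathbb E_v\big[J_{uv}^\theta\big].$$
By Jensen's inequality, $\mathbb E_u\mathrm{Var}[Tg_u]\le\delta^\theta/\sqrt\gamma$. The weight of the clauses violated by $S$ is therefore
$$\mathbb E_{u,\omega}\prod_{a\in\mathbb Z_\ell}\big(1-Tg_u(\omega+(a,\dots,a))\big)\ge\beta_\ell-\ell\big(\delta^\theta/\sqrt\gamma\big)^{1/2}.$$
Choosing first $\gamma$ and then $\delta$ sufficiently small proves the theorem. □

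## References

[1] A. A. Ageev and M. I. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 8(3):307–328, 2004.

[2] M. Bläser, T. Heynen, and B. Manthey. Adding cardinality constraints to integer programs with applications to maximum satisfiability. *Information Processing Letters*, 105(5):194–198, 2008.

[3] R. A. Brualdi. Comments on bases in dependence structures. *Bulletin of the Australian Mathematical Society*, 1(2):161–167, 1969.

[4] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6):1740–1766, 2011. Preliminary version in *Proc. IPCO*, 2007.

[5] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *Proc. SODA*, 2000.

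[6] C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. In *Proc. FOCS*, 2010.

[7] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

[8] Y. Filmus and J. Ward. A tight combinatorial algorithm for submodular maximization subject to a matroid constraint. In *Proc. FOCS*, 2012.

[9] A. Ganz Rozenman, A. Kulik, R. Schwartz, and M. Singh. A Poisson process for submodular maximization. arXiv:2605.03071, 2026.

[10] M. X. Goemans and D. P. Williamson. New $\frac34$-approximation algorithms for the maximum satisfiability problem. *SIAM Journal on Discrete Mathematics*, 7(4):656–666, 1994.

[11] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[12] T. Inamdar, P. Jain, D. Lokshtanov, A. Sahu, S. Saurabh, and A. Upasana. Satisfiability to coverage in presence of fairness, matroid, and global constraints. In *Proc. ICALP*, LIPIcs 297, 88:1–88:18, 2024.

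[13] S. Khot. On the power of unique 2-prover 1-round games. In *Proc. STOC*, 2002.

[14] A. Kulik, T. Oliveira, R. Schwartz, and M. Singh. If it is good then drop it – a spiteful Poisson process for submodular maximization. arXiv:2608.05062, 2026.

[15] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[16] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.

[17] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proc. SODA*, 2012.

[18] M. I. Sviridenko. Best possible approximation algorithm for MAX SAT with cardinality constraint. *Algorithmica*, 30(3):398–405, 2001.

[19] A $(1-1/e-\varepsilon)$ FPT approximation for submodular maximization over matroid intersections, and applications. Preprint, arXiv:2612.42921.
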